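# Constant-Factor Approximation Algorithm for Min-Sum Multiple Depot, Multi-Trip, Split Delivery Routing with Vehicle-Dependent Speeds, Service Costs and Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider routing a fleet at minimum total cost when every vehicle has its own depot, cost per unit distance, cost per unit of demand served, charge per trip and capacity. These parameters are arbitrary, so the vehicles cannot be ranked from best to worst. We assume that all vehicles move in one symmetric metric, that a vehicle may make any number of trips, and that demands are either splittable or small enough to fit in every vehicle. We give a deterministic polynomial-time algorithm whose approximation ratio is a (large) absolute constant. A special case is a constant-factor approximation for the Multiple Depot Heterogeneous Traveling Salesman Problem with vehicle-dependent speeds and service rates, whose costs are not monotonic.

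**Keywords and phrases** Approximation Algorithm, Heterogeneous Vehicle Routing, Multiple Depots, LP Rounding

## 1 Introduction

In the Multiple Depot Heterogeneous Traveling Salesman Problem (MDHTSP), each of $n$ vehicles has a depot and a metric of its own, and a set $T$ of targets must be covered by tours of minimum total cost. A $\frac{3n}{2}$-approximation algorithm is known [16]. A constant ratio requires some relation between the metrics, because the general problem contains set cover: let each vehicle see one prescribed set of targets at a single point near its depot, and all other targets far away.

Rathinam, Ravi, Bae and Sundar [15] gave a 2-approximation algorithm for *monotonic* costs, where one ordering of the vehicles ranks them from cheapest to most expensive on every edge between targets. Erlebach, Luo and Zhang [3] adapted this method to package delivery by drones of different speeds. Monotonicity suits fleets whose members differ in one parameter. Fleets are often mixed, however, because no vehicle is best at everything. A fast aircraft may be slow to inspect a site, and a large truck costs more per mile than a van.

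For identical vehicles at multiple depots, a ratio of $1+1/\sqrt2$ is known without capacities [17]. With capacities, a ratio of 4 was obtained in [9], and $10/3$ is now known for splittable demands [18]. For the makespan objective with a single depot, different speeds and a common capacity, constant ratios are given in [6, 12]. We are not aware of a published constant-factor approximation for the min-sum problem with multiple depots when travel costs trade off against service costs or capacities. Standard covering arguments give $O(\log|T|)$.

**The MDHVRP.** The Multiple Depot Heterogeneous Vehicle Routing Problem (MDHVRP) that we study is as follows. A symmetric distance $\ell$ satisfying the triangle inequality is given on the targets and on the depots $d_1,\dots,d_n$. Target $v$ has a positive integer demand $q_v$. Vehicle $i$ has a *rate* $w_i>0$ (for example, the inverse of its speed), a service cost $\tau_i\ge0$, a trip charge $f_i\ge 0$ and a capacity $Q_i\in\{1,2,\dots\}\cup\{\infty\}$. All numbers are rational and encoded in binary.

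A *trip* of vehicle $i$ leaves $d_i$, delivers at most $Q_i$ whole units to a sequence of targets, and returns to $d_i$. It costs
$$f_i+w_i\cdot(\text{length of the trip})+\tau_i\cdot(\text{number of units delivered}).$$
A vehicle may make any number of trips, and a demand may be split among trips. The goal is to meet all demands at minimum total cost, denoted by $OPT$. Repeated trips are listed once with their multiplicity.

The model contains the following problems.

1. *MDHTSP with speeds and service rates.* If $Q_i=\infty$ and $f_i=0$, the trips of a vehicle can be merged into one tour. We obtain the MDHTSP with edge costs $w_i\ell(u,v)+\tau_i(q_u+q_v)/2$, where depots have zero demand. It may happen that no two vehicles are comparable on all edges.
2. *Nested capabilities.* Suppose that uncapacitated vehicle $i$ has an integer grade $g_i$ and may serve $v$ only if $g_i\ge g_v$. Take $q_v=B^{2g_v}$ and $\tau_i=B^{-2g_i-1}$ for a large integer $B$. A permitted service then costs at most $1/B$, and a forbidden one costs at least $B$.
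3. *Fleet size and mix.* Reading each trip as one hired vehicle of type $i$ gives the split delivery version of the fleet size and mix problem [5, 11]. Fixed and routing costs depend on the type, and different depots may offer different types.

The primal-dual method of [15] relies on the components grown for different vehicles being nested, which follows from the ordering of the vehicles. We have no such ordering, so we compare parts of fractional routes instead. A part has three attributes: the rate of its vehicle, the price of serving one unit of demand on it, and the distance over which this price stays about the same. Of any two parts, one is at least as good as the other in two of the three attributes. Each of the resulting cases allows us either to serve a target or to make the fractional solution cheaper.

**Contributions.** We give a deterministic constant-factor approximation algorithm for the MDHVRP as defined above (Theorem 10). If every demand fits in every vehicle, it splits no demand. The main steps are these.

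1. We reduce the problem to rounding an LP solution into one tree per vehicle, with a per-unit price for each assignment (Proposition 1 and Lemma 3).
2. We show that a tree shared by vehicles with different prices and ranges can be divided among them, with constant-factor losses in length and in range (Lemma 7). The loss does not depend on the number of different ranges.
3. We give a rounding step that halves the value of the fractional solution (Lemma 9), at a cost proportional to that value (Lemma 12).

The constant is large, and we have not tried to optimize it. The result does not cover a bound on the number of trips, or unsplittable demands that exceed some capacities. It also does not subsume [15], where the metrics need not be proportional. If the vehicles use $k$ unrelated metrics, our ratio is $O(k)$ (Corollary 13).

We use several known tools: the radial lower bound [8], tree decompositions of flows [2, 14], filtering [13], and the primal-dual Steiner forest algorithm [1, 4]. Lemma 2 follows the idea behind shallow-light trees [10]. Buying a random sample and then completing it is also a standard approach in network design [7].

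## 2 LP Relaxation for the MDHVRP

We first normalize the instance. Let $q=\sum_v q_v$ and $\beta=\max_v\min_i\,(f_i+\tau_i+2w_i\ell(d_i,v))$, so that $\beta\le OPT$. If $\beta=0$, direct trips serve all targets for free, so assume $\beta>0$.

Replace $Q_i$ by $\min\{Q_i,q\}$, round $w_i$ up to an integer power of 2, and add $\beta/q$ to $f_i$. No solution becomes cheaper. Since $q$ trips suffice, the optimum becomes at most $3\,OPT$. Next, move depot $i$ to a new point joined to its old location by an edge of length $f_i/(2w_i)$, and set $f_i=0$. This leaves the cost of every trip unchanged. From now on we work with this instance, in which $\ell(d_i,v)>0$ for all $i$ and $v$.

The *price* of vehicle $i$ at target $v$ is
$$\pi_i(v):=\tau_i+\frac{2w_i\,\ell(d_i,v)}{Q_i}>0 .$$
We write $\ell(H)$ for the total length of a graph $H$. A *priced forest* consists of an assignment $a:T\to\{1,\dots,n\}$ and, for each $i$, a connected graph $N_i$ containing $d_i$ and $a^{-1}(i)$. These graphs may overlap and may contain additional points. The cost of the priced forest is
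$$\sum_i w_i\,\ell(N_i)+\sum_{v\in T}q_v\,\pi_{a(v)}(v).$$

In the relaxation, $x^i$ is a flow on the complete digraph on $T\cup\{d_i\}$, and $y_{iv}$ is the fraction of the demand of $v$ delivered by vehicle $i$.
$$Cost_{lp}=\min\ \sum_i w_i\sum_e \ell_e\,x^i_e+\sum_{i,v}q_v\,\pi_i(v)\,y_{iv}\tag{1}$$
$$\sum_i y_{iv}=1\quad\forall\, v\in T,\tag{2}$$
$$x^i(\delta^{in}(u))=x^i(\delta^{out}(u))\quad\forall\, i,\ u\in T\cup\{d_i\},\tag{3}$$
$$x^i(\delta^{in}(S))\ge y_{iv}\quad\forall\, i,\ v\in S\subseteq T,\qquad x,y\ge0.\tag{4}$$
Minimum cut computations separate (4), so the LP can be solved in polynomial time.

▶ **Proposition 1.** $Cost_{lp}\le 6\,OPT$.

**Proof.** Take an optimal solution of the normalized instance. Let $x^i$ count the arcs used by the trips of vehicle $i$, and let $y_{iv}$ be the fraction of $q_v$ that they deliver. This is feasible, and the first term of (1) is the travel cost.

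A trip of length $\Lambda$ delivers at most $Q_i$ units, each to a target $v$ with $2\ell(d_i,v)\le\Lambda$. The prices of these units therefore add up to at most the cost of the trip. Hence each term of (1) is at most $3\,OPT$. ◀

▶ **Lemma 2.** *The targets on a tour of length $\Lambda$ from $d_i$ can be divided into runs of consecutive targets with the following properties. If $h_j$ is the distance from $d_i$ to the first target of run $j$, then the run has length at most $h_j/2$, and $\sum_j h_j\le2\Lambda$. In particular, $h_j/2\le\ell(d_i,v)\le 3h_j/2$ for every $v$ in run $j$.*

**Proof.** Follow the tour and make each run as long as its length bound allows. The part of the tour from the start of run $j$ to the start of the next run is longer than $h_j/2$. For the last run, the part from its start to the depot has length at least $h_j$. These parts are edge-disjoint. ◀

▶ **Lemma 3.** *A priced forest can be turned, in polynomial time, into a feasible set of trips of at most 12 times its cost. If $\max_vq_v\le\min_iQ_i$, no demand is split.*

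**Proof.** Double $N_i$, shortcut it to a tour through $d_i$ and $a^{-1}(i)$, and apply Lemma 2. Then $\sum_jh_j\le4\ell(N_i)$.

Consider a run $S$ with parameter $h$ and total demand $q(S)$. Fill trips one after another in the order of the run. If all demands fit in all vehicles, start a new trip whenever the next demand does not fit in the current one. Otherwise, fill each trip completely before starting the next. In both cases any two consecutive trips carry more than $Q_i$ units, so there are at most $1+2q(S)/Q_i$ trips. Only $O(|S|)$ of them are distinct.

Each trip has length at most $h+h/2+3h/2=3h$. Since $h\le2\ell(d_i,v)$ for $v\in S$, the run costs at most
$$3w_ih+\frac{6w_ih\,q(S)}{Q_i}+\tau_iq(S)\le 3w_ih+6\sum_{v\in S}q_v\pi_i(v).$$
Summing over all runs and vehicles proves the lemma. ◀

## 3 Rounding Algorithm

The algorithm maintains connected graphs $N_i\ni d_i$, a partial assignment, and the set $U$ of unassigned targets. Every assigned target lies in the graph of its vehicle. Each $v\in U$ has a *budget* $\theta_v$, and $U$ is covered fractionally by a family of pieces.

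A **piece** $P$ consists of a vehicle $i(P)$, a nonempty set $T(P)\subseteq U$, a *radius* $R(P)>0$ and a *price* $p(P)$. Its rate is $w(P):=w_{i(P)}$ and its cost is $c(P):=w(P)R(P)$. Each piece has a weight $\gamma_P>0$. The state of the algorithm is **valid** if the following hold.

- **(V1)** Each piece $P$ comes with a path on $T(P)$ of length at most $R(P)$.
- **(V2)** $\pi_{i(P)}(z)\le p(P)\,\big(1+\ell(u,z)/R(P)\big)$ for all $u\in T(P)$ and $z\in T$.
- **(V3)** Every $u\in T(P)$ is within distance $R(P)$ of a vertex of $N_{i(P)}$.
- **(V4)** For every $v\in U$, the pieces containing $v$ have total weight at least 1, and each has price at most $\theta_v$.

Conditions (V1)–(V3) are preserved when targets are deleted from a piece and when the graphs $N_i$ grow. Empty pieces are always discarded. The **value** of a state is
$$\Phi:=\sum_P\gamma_P\,c(P)+\sum_{v\in U}q_v\theta_v .$$

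**Initialization.** Solve the LP, and set $U=T$ and $N_i=\{d_i\}$. We use the following theorem of Bang-Jensen, Frank and Jackson [2], in the polynomial-time form of Post and Swamy [14, Theorem 3.1].

> Let $x\ge 0$ be a rational arc vector on a digraph with root $r$, with $x(\delta^{in}(u))\ge x(\delta^{out}(u))$ for all $u\neq r$. One can find in polynomial time a convex combination of out-arborescences rooted at $r$ (not necessarily spanning) with two properties. Each arc $e$ is used with weight at most $x_e$. Each vertex $u\ne r$ is covered with weight at least $\min\{1,\lambda_u\}$, where $\lambda_u$ is the minimum $x$-capacity of an $r$–$u$ cut.

Apply this to each $x^i$. Double each arborescence, shortcut it to a tour, and divide the tour into runs by Lemma 2. A run with parameter $h$ becomes a piece of vehicle $i$ with
$$R=3h/2,\qquad p=\tau_i+2w_iR/Q_i,$$
and with twice the weight of its arborescence. Finally, let $\bar\pi_v=\sum_iy_{iv}\pi_i(v)$. Delete $v$ from the pieces of all vehicles $i$ with $\pi_i(v)>2\bar\pi_v$, and set $\theta_v=6\bar\pi_v$.

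**Types and groups.** The following definitions are made afresh at the start of each iteration. A *median* of a function $g$ on a weighted family is a value $m$ taken by $g$ such that $\{g\le m\}$ and $\{g\ge m\}$ each carry at least half of the weight. We call these two sets the lower and upper halves. They may overlap. An inequality involving a family of pieces is meant to hold for every member.

Fix $v\in U$. Among the pieces containing $v$, call the lower half by radius *short* and the upper half *long*.

- If the median price of the long pieces is at most that of the short pieces, $v$ has **type I**. Let $A_v$ be the upper half of the short pieces by price, and $L_v$ the lower half of the long pieces by price. Then $p(L_v)\le p(A_v)$.
- Otherwise, let $A_v$ be the lower half of the short pieces by price, and $L_v$ the upper half of the long pieces by price. Then $p(A_v)\le p(L_v)$.

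Let $\omega_v$ be the median rate of $L_v$, which is a power of 2. Let $B_v$ and $C_v$ be the lower and upper halves of $L_v$ by rate. Thus $A_v$ has weight at least $1/4$, each of $B_v$ and $C_v$ has weight at least $1/8$, and
$$R(A_v)\le R(B_v\cup C_v),\qquad w(B_v)\le\omega_v\le w(C_v).\tag{5}$$

A target that is not of type I has **type II** if $w(A_v)>\omega_v/256$, and **type III** otherwise. For a target of type III, fix $P_v\in A_v$ with $w(P_v)\le\omega_v/256$. Then
$$R(P_v)\le R(C_v),\qquad p(P_v)\le p(C_v),\qquad w(P_v)\le w(C_v)/256.\tag{6}$$

For each piece $P$, divide the targets $v$ of types I and II with $P\in A_v$ into at most 17 nonempty **groups**.

- The targets of type I form one group. Its *leader* is a member with the least $\omega_v$.
- The targets of type II with $\omega_v\le w(P)/256$ form the **cheap** group. The other targets of type II are grouped by the value of $\omega_v/w(P)\in\{2^{-7},\dots,2^{7}\}$. In each of these groups, the leader is a member with the least $\theta_v$.

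Let $\mathcal S$ be a family of pieces, and let $c(\mathcal S)=\sum_{s\in\mathcal S}c(s)$. A group $G$ with leader $u$ is **hit** if $\mathcal S\cap B_u\ne\emptyset$, and **missed** otherwise. For a hit group, fix a piece $s(G)\in\mathcal S\cap B_u$. The penalty of $\mathcal S$ is
$$Z(\mathcal S):=4\sum_P\ \sum_{\text{missed groups of }P}\gamma_P\,c(P)\ +\ 2\sum_{v\in U\text{ in no piece of }\mathcal S}q_v\theta_v .$$

**Main loop.** While $U\neq\emptyset$, perform the following steps.

1. *Select.* Find a family $\mathcal S$ with $c(\mathcal S)\le112\,\Phi$ and $Z(\mathcal S)\le\Phi/4$ (Lemma 5).
2. *Buy.* For each $s\in\mathcal S$, add its path to $N_{i(s)}$, together with a connecting edge of length at most $R(s)$. Assign each target that lies in a piece of $\mathcal S$ to the vehicle of one such piece.
3. *Attach.* Let $X$ be the set of targets that are still unassigned and lie in a hit group that is not cheap. Connect and assign them as described in Section 3.1.
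4. *Rebuild.* Let $U'$ be the set of targets that remain unassigned. Double their budgets, set $U:=U'$, and replace the family of pieces by the following one.
   - **(a)** For each missed group $G$ of a piece $P$, take $P$ restricted to $G\cap U'$, with weight $4\gamma_P$.
   - **(b)** For each hit cheap group $G$ of a piece $P$, take the piece with vehicle $i(s(G))$, targets $G\cap U'$, radius $R(P)$, price $2p(s(G))$ and weight $4\gamma_P$.
   - **(c)** For each piece $P$, let $D$ be the set of targets $v\in U'$ of type III with $P\in C_v$. While $D\ne\emptyset$, choose $v\in D$ with the largest $R(P_v)$. Remove from $D$ the set $D_v$ of its members within distance $R(P_v)$ of $v$ along the path of $P$. Take the piece with vehicle $i(P_v)$, targets $D_v$, radius $2R(P_v)$, price $2p(P_v)$ and weight $8\gamma_P$.

**Observations on the Main Loop.** We first check the initial state. The two lemmas after that concern any iteration that starts from a valid state.

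▶ **Lemma 4.** *The initial state is valid and has value at most $12\,Cost_{lp}$.*

**Proof.** Lemma 2 gives (V1) and (V3). For $u\in T(P)$ we have $\ell(d_i,z)\le R+\ell(u,z)$, which gives (V2). We also have $R\le3\ell(d_i,u)$, so $p\le3\pi_i(u)\le\theta_u$ whenever $u$ is retained.

By (4), the arborescences of vehicle $i$ cover $v$ with weight at least $y_{iv}$. By Markov's inequality, the vehicles that retain $v$ have $\sum_i y_{iv}\ge1/2$. The weights were doubled, so (V4) holds.

The radii of the pieces made from an arborescence $H$ sum to at most $6\ell(H)$. Hence the two terms of $\Phi$ are at most 12 and 6 times the corresponding terms of (1). ◀

▶ **Lemma 5.** *The family required in step 1 can be found in deterministic polynomial time.*

**Proof.** Include each piece $P$ independently with probability $\min\{1,56\gamma_P\}$. Then $E[c(\mathcal S)]\le56\Phi$. A family of weight at least $1/8$ is avoided with probability at most $e^{-7}$. Therefore $E[Z(\mathcal S)]\le 4\cdot17\,e^{-7}\Phi\le\Phi/8$, and
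$$E\big[c(\mathcal S)/56+8Z(\mathcal S)\big]\le2\Phi .$$
Each term of $Z$ is a constant times the indicator that a fixed family is avoided. Its conditional expectation, after any decisions have been fixed, is an explicit product. The method of conditional expectations thus finds $\mathcal S$ with $c(\mathcal S)/56+8Z(\mathcal S)\le2\Phi$. ◀

The leaders were chosen so that one selected piece suits a whole group, however large the group is.

▶ **Lemma 6.** *Let $G$ be a hit group of $P$ with leader $u$, let $s=s(G)$, and let $v\in G$. Then $u\in T(s)$ and*
$$\ell(u,v)\le R(P)\le R(s),\qquad R(P)\le R(C_v),\qquad p(s)\le\theta_v .$$
*Moreover, $w(s)\le w(P)/256$ if $G$ is cheap, and $w(s)\le w(C_v)$ otherwise.*

**Proof.** We have $s\in B_u$ and $P\in A_u\cap A_v$. Thus $u\in T(s)$, and the claims on distances and radii follow from (V1) and (5).

If $G$ has type I, then $p(s)\le p(P)\le\theta_v$. If it has type II, then $p(s)\le\theta_u\le\theta_v$.

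Finally, $w(s)\le\omega_u$ by (5). In a cheap group, $\omega_u\le w(P)/256$. In every other group, $\omega_u\le\omega_v\le w(C_v)$. ◀

### 3.1 Attaching

For $v\in X$, fix a hit group $G\ni v$ that is not cheap. Let $u_v$ be its leader and let $s(v):=s(G)$. Joining each $v$ to $s(v)$ separately could be too expensive. We therefore build one shared forest for each rate, and then divide it among the vehicles.

The division needs care. A vehicle with a low price may have a small radius, so it cannot take a whole tree. Letting each vehicle cross the parts taken by others could use an edge once for every scale of radius. The next lemma avoids this by shortening the tree as it proceeds.

Regard every pair of points as joined by a segment whose length is their distance, and extend $\ell$ to the points of these segments by shortest paths. The graphs below may have vertices at such points. Those vertices disappear in the shortcutting of Lemma 3.

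▶ **Lemma 7.** *Let $K$ be a tree, and let a finite set of sources be given, where source $s$ has a center $z_s$, a range $r_s>0$ and a price $p_s$. Let $X'$ be a set of vertices of $K$, and suppose each $v\in X'$ has a source $s(v)$ with $\ell(v,z_{s(v)})\le r_{s(v)}$. One can find in polynomial time a source $\sigma(v)$ for each $v\in X'$, and connected graphs $H_s$ containing $z_s$ and $\sigma^{-1}(s)$, such that*
$$p_{\sigma(v)}\le p_{s(v)},\qquad \ell(v,z_{\sigma(v)})\le171\,r_{\sigma(v)},\qquad \sum_s\ell(H_s)\le70\,\ell(K)+459\sum_sr_s .$$

**Proof.** We maintain a tree called the *core*, initially $K$. It is an abstract tree whose edges are drawn as walks of the same length, and overlaps in the drawing are ignored. Edges may be subdivided, and edges of length zero are contracted. The distance between two points along the core is at least their $\ell$-distance.

The core carries *tokens*. A token has a position on the core, a set of targets, and a connected graph containing both. It also has a source, which is a source of least price among the $s(v)$ of its targets. Initially each $v\in X'$ is a token on its own.

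To *merge tokens at $x$ along $J$*, where $J$ is a subtree of the core containing them and $x$, replace them by one token at $x$. The new token receives their targets, their graphs, a copy of $J$, and one of their sources of least price.

The *scale* $t_s$ of a source is the least integer power of 9 that is at least $r_s$. There is one phase for each scale $t$ that occurs, in increasing order. A token is *due* if its source has scale $t$. At the start of phase $t$ we maintain the following invariant.

> Every token has a source of scale at least $t$, and its targets are within distance $t$ of its position.

A phase has three parts.

*Trim.* Root the core anywhere. Keep the root and every point that has a descendant at distance at least $t$ along the core. Each removed component hangs from a kept point $x$ and has depth at most $t$. Merge its tokens, if any, at $x$ along that component.

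Let $\Delta$ be the length removed, and let $b$ be the number of leaves of the trimmed core other than the root. A path of length $t$ was removed below each such leaf, so $\Delta\ge bt$. Every target is now within $2t$ of its token. Hence every due token is within $3t$ of the center of its source.

*Serve.* The root and the points of degree at least 3 divide the core into at most $2b+1$ paths, called *branches*. A core that is a single point counts as one branch. Allocate each due token to one branch containing it, and scan each branch from one end.

On meeting a due token of the branch, place a *mark* at its position and label the mark with its source. Let $J$ be the next $14t$ of the branch, endpoints included, or the rest of the branch if that is shorter. Merge at the mark, along $J$, all due tokens of the branch that lie on $J$. The center of the resulting source $s$ is within $3t$ of $J$. Join $z_s$ to $J$, add the resulting graph to $H_s$, set $\sigma(v)=s$ for the targets of the token, and discard the token. Then continue the scan.

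Each mark adds length at most $17t$. The targets served at the mark satisfy the price condition, and they are within $2t+14t+3t=19t\le171r_s$ of $z_s$. Marks on one branch are more than $14t$ apart along it. After the scans no due token remains.

*Rewire.* Call a mark *inner* if it is neither the first nor the last on its branch. For each label that occurs on an inner mark, choose one inner mark with that label as its *hub*. Process the other inner marks $x$ one at a time.

Let $x'$ be the hub with the same label as $x$. Both are within $3t$ of the same center, so $\ell(x,x')\le6t$. Let $J$ be the first $7t$ of the current core path from $x$ to $x'$. Merge the tokens in the interior of $J$, if any, at $x$ along $J$. Delete the interior of $J$ from the core, and add an edge $xx'$ of length $\ell(x,x')$.

To see that this is well defined, consider the stretches of the core within $7t$ of the inner marks. They are pairwise disjoint and lie in the interiors of branches. New edges are attached only at hubs and at the mark being processed. So when $x$ is processed, its stretch is still intact, has no other edge attached, and does not contain $x'$. Thus $J$ is one half of this stretch. Deleting its interior separates $x$ from $x'$, and the new edge restores a tree. The core becomes shorter by at least $t$.

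A token moves at most once during rewiring, by at most $7t$. Every remaining target is therefore within $9t$ of its token, and the invariant holds for the next phase. After the last phase no token remains.

We now bound the length. Let $m\ge1$ be the number of sources of scale $t$, and let $k$ be the number of marks rewired in phase $t$. The phase has at most $k+m+2(2b+1)\le k+4b+3m$ marks. The length it adds to the graphs is at most
$$\Delta+17t\,(k+4b+3m)+7tk\ \le\ 70\,(\Delta+kt)+51\,mt .$$
The core loses at least $\Delta+kt$ in the phase, so these amounts sum to at most $\ell(K)$. The amounts $mt$ sum to $\sum_st_s\le9\sum_sr_s$. This gives the stated bound.

There is at most one phase per source, and a phase increases the number of core vertices by $O(|X'|)$. All lengths and positions are integer combinations of input distances and scales, so the running time is polynomial. ◀

Step 3 treats each rate $w$ separately. Let $\mathcal S_w$ be the set of pieces in $\mathcal S$ with rate $w$, and let $X_w=\{v\in X:s(v)\in\mathcal S_w\}$.

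1. Run the primal-dual Steiner forest algorithm [1, 4] on the complete graph on $T$, for the pairs $(v,u_v)$ with $v\in X_w$. Add the paths of the pieces of $\mathcal S_w$ and take a spanning forest $F_w$ of the union. Each set $T(s)$ with $s\in\mathcal S_w$ lies in one tree of $F_w$. Each $v\in X_w$ lies in the same tree as $T(s(v))$.
2. Apply Lemma 7 to each tree of $F_w$ and the targets of $X_w$ in it. The sources are the pieces of $\mathcal S_w$ in that tree, with any center $z_s\in T(s)$, range $r_s=2R(s)$ and price $p(s)$. The hypothesis holds by Lemma 6 and (V1).
3. Add $H_s$ to $N_{i(s)}$, and assign each $v\in X_w$ to vehicle $i(\sigma(v))$. The graph $N_{i(s)}$ stays connected, because it already contains $z_s$.

### 3.2 Feasibility

▶ **Theorem 8.** *The rounding algorithm returns a priced forest in polynomial time.*

The theorem rests on the following lemma.

▶ **Lemma 9.** *An iteration that starts from a valid state of value $\Phi$ ends in a valid state of value at most $\Phi/2$.*

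**Proof.** Pieces of kind (a) inherit (V1)–(V3). For the other kinds we use the following consequence of (V2). If $u\in T(s)$ for an old piece $s$, and $\ell(u,u')\le R(s)$, then for all $z\in T$,
$$\pi_{i(s)}(z)\le p(s)\Big(2+\frac{\ell(u',z)}{R(s)}\Big)=2p(s)\Big(1+\frac{\ell(u',z)}{2R(s)}\Big).\tag{7}$$

Consider a piece of kind (b), with $s=s(G)$ and leader $u$. Shortcutting the path of $P$ gives (V1). By Lemma 6, its targets are within $R(P)\le R(s)$ of $u$, so (7) gives (V2). Step 2 put $u$ in $N_{i(s)}$, which gives (V3).

Consider a piece of kind (c), with targets $D_v$. They lie on a subpath of length at most $2R(P_v)$, which gives (V1). They are within $R(P_v)$ of $v\in T(P_v)$. So (7), applied to $P_v$, gives (V2), and (V3) for $P_v$ gives (V3).

We turn to (V4). Let $v\in U'$ have type I or II. For each $P\in A_v$, the group of $P$ containing $v$ is either missed, or hit and cheap, since $v\notin X$. So the new pieces cover $v$ with weight at least $4\cdot\frac14$. A target of type III is covered once for each $P\in C_v$, with total weight at least $8\cdot\frac18$.

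The price of a new piece is at most twice the old budget of each of its targets. This is clear for (a) and follows from Lemma 6 for (b). For (c), inequality (6) gives $p(P_v)\le p(P)\le\theta_u$ for every $u\in D_v$. Hence the new state is valid.

It remains to bound its value. The pieces of kind (a) and the doubled budgets together contribute at most $Z(\mathcal S)\le\Phi/4$. Each $P$ has at most one cheap group, and by Lemma 6 it contributes at most $4\gamma_Pc(P)/256$.

For (c), list the targets $v_1,\dots,v_k$ chosen for $P$ in their order along its path. Of any two, the one chosen first has the larger or equal radius and did not remove the other. So $v_j$ and $v_{j+1}$ are more than $R(P_{v_j})$ apart along the path. Also $R(P_{v_k})\le R(P)$ by (6). Therefore $\sum_jR(P_{v_j})\le2R(P)$, and by (6) these pieces contribute at most
$$8\gamma_P\cdot\frac{w(P)}{256}\cdot4R(P)=\frac{\gamma_P\,c(P)}8 .$$
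The new value is at most $(\frac14+\frac1{64}+\frac18)\Phi\le\Phi/2$. ◀

**Proof of Theorem 8.** By Lemmas 4 and 9, every state is valid and the value at least halves in each iteration. While $U\ne\emptyset$, the value is at least $\min_{i,v}\pi_i(v)$, a positive rational of polynomial size. So $U$ is empty after polynomially many iterations, and the result is a priced forest.

The new pieces made from a piece $P$ in step 4 have disjoint target sets contained in $T(P)$. Hence $\sum_P|T(P)|$ never increases, and the number of pieces stays polynomial. Weights, radii, prices and budgets are only copied or multiplied by 2, 4 or 8, so their sizes stay polynomial too. ◀

## 4 Approximation Guarantee

▶ **Theorem 10.** *For the MDHVRP with a common symmetric metric, any number of trips per vehicle and splittable demands, there is a deterministic polynomial-time algorithm that returns a solution of cost at most $3\cdot10^8\cdot OPT$. If $\max_vq_v\le\min_iQ_i$, the solution serves each target in a single trip.*

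We first charge the forests $F_w$ to the pieces in the families $C_v$ and to the selected pieces (Lemma 11). This bounds the cost of one iteration (Lemma 12), and the theorem follows by summing a geometric series.

▶ **Lemma 11.** *In every iteration and for every rate $w$,*
$$\ell(F_w)\le32\sum_{P:\,w(P)\ge w}\gamma_PR(P)+5\sum_{s\in\mathcal S_w}R(s).$$

**Proof.** The Steiner forest algorithm [4] returns a forest $F$, a laminar family of sets $W\subseteq T$, and numbers $Y(W)>0$ with three properties:

- each $W$ separates some pair $(v,u_v)$;
- for any two targets $z,z'$, the sets separating them have total $Y$-value at most $\ell(z,z')$;
- $\ell(F)\le2\sum_WY(W)$.

For each $W$, fix a target $v(W)\in X_w$ whose pair it separates. Let $\mathcal W_1$ consist of the sets $W$ that contain $v(W)$, and $\mathcal W_2$ of those that contain $u_{v(W)}$.

Fix a piece $P$, and consider the sets $W\in\mathcal W_1$ with $P\in C_{v(W)}$. All of them meet $T(P)$. Those that do not contain $T(P)$ separate two consecutive targets on its path, so their total value is at most $R(P)$. Those that contain $T(P)$ form a chain. If the chain is nonempty, let $W^*$ be its largest set and let $v=v(W^*)$. Every set of the chain contains $v$ and avoids $u_v$. Their total value is therefore at most $\ell(v,u_v)$, which is at most $R(P)$ by Lemma 6, since $P\in C_v$.

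So the sets considered for $P$ have total value at most $2R(P)$. For $v\in X_w$, the family $C_v$ has weight at least $1/8$, and its rates are at least $w$ by Lemma 6. Multiplying by $\gamma_P$ and summing gives
$$\frac18\sum_{W\in\mathcal W_1}Y(W)\le2\sum_{P:\,w(P)\ge w}\gamma_PR(P).$$

Now fix $s\in\mathcal S_w$, and consider the sets $W\in\mathcal W_2$ with $s(v(W))=s$. All of them meet $T(s)$. Those that do not contain $T(s)$ have total value at most $R(s)$. The others form a chain. If $v=v(W^*)$ for its largest set $W^*$, they all contain $u_v$ and avoid $v$, so their total value is at most $\ell(v,u_v)\le R(s)$. Hence
$$\sum_{W\in\mathcal W_2}Y(W)\le2\sum_{s\in\mathcal S_w}R(s).$$
The paths added to $F$ have total length at most $\sum_{s\in\mathcal S_w}R(s)$, and the lemma follows. ◀

▶ **Lemma 12.** *An iteration that starts from a valid state of value $\Phi$ adds at most $1.5\cdot10^5\,\Phi$ to the cost of the priced forest.*

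**Proof.** The edges added in step 2 cost at most $2c(\mathcal S)$. By (V2) and (V4), a target $v$ assigned there has price at most $\theta_v$.

For a target $v$ assigned in step 3, let $s=\sigma(v)$. Lemma 7 gives $\ell(v,z_s)\le342R(s)$ and $p(s)\le p(s(v))$. By (V2) and Lemma 6, the price of $v$ is at most $343\,\theta_v$.

By Lemmas 7 and 11, the edges added in step 3 for rate $w$ cost at most
$$w\Big(70\,\ell(F_w)+918\sum_{s\in\mathcal S_w}R(s)\Big)\le2240\,w\sum_{P:\,w(P)\ge w}\gamma_PR(P)+1268\,c(\mathcal S_w).$$
The rates are powers of 2, so the distinct rates $w\le w(P)$ sum to less than $2w(P)$. Using $c(\mathcal S)\le112\Phi$, the whole iteration costs at most
$$4480\sum_P\gamma_Pc(P)+343\sum_{v\in U}q_v\theta_v+1270\,c(\mathcal S)\le(4480+1270\cdot112)\,\Phi\le1.5\cdot10^5\,\Phi .$$
◀

**Proof of Theorem 10.** By Lemmas 4 and 9, the values of all states sum to at most $24\,Cost_{lp}$. By Theorem 8 and Lemma 12, we obtain in polynomial time a priced forest of cost at most $3.6\cdot10^6\,Cost_{lp}$. Lemma 3 turns it into trips, without splitting any demand if $\max_vq_v\le\min_iQ_i$. By Proposition 1, these trips cost at most $12\cdot3.6\cdot10^6\cdot6\,OPT\le3\cdot10^8\,OPT$. Undoing the normalization does not increase their cost. ◀

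The rounding applies to any feasible LP solution. It therefore extends to fleets that move in several metrics, such as a mix of ground and aerial vehicles.

▶ **Corollary 13.** *If each vehicle measures distance in one of $k$ arbitrary symmetric metrics, and the other assumptions of Theorem 10 hold, there is an $O(k)$-approximation algorithm.*

**Proof.** The arguments of Section 2 apply with each vehicle using its own metric. Solve the LP, and give each target $v$ to a metric whose vehicles have $\sum_iy_{iv}\ge1/k$. For each metric, multiply the flows of its vehicles by $k$, and rescale the values $y_{iv}$ of each of its targets to sum to 1 over these vehicles. Round the $k$ solutions separately, deleting the targets of the other metrics from the initial pieces. The LP costs of these solutions sum to at most $k\,Cost_{lp}$. ◀
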